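# Propositional Epistemic Planning under Conjunctive Interaction Axioms: Decidability Equals Preservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semantic approach to epistemic planning adds axioms to the logic S5ₙ and accepts a plan only if every visited state satisfies them. We determine when this keeps planning decidable for propositional actions and goals without common knowledge. We consider all *conjunctive interaction axioms*, which include every implication between two sequences of knowledge operators. More generally, we consider every logic that is valid on the hypercube frames respecting its ordering of the agents. For these logics three conditions coincide: planning is decidable, product update preserves the logic, and the logic says only that some agents know at least as much as others, or know everything. When the conditions fail, planning is undecidable for two fixed actions with atomic preconditions and no postconditions, a fragment that is in PSPACE over S5ₙ. For n ≥ 2, this applies to every proper extension of S5ₙ contained in the logic of knowledge commutativity, and it refutes three decidability theorems of Burigana, Felli, Montali and Troquard.

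## 1 Introduction

Epistemic planning uses Dynamic Epistemic Logic (DEL) to describe how actions change what agents know. Plan existence is undecidable in general [2], even without postconditions and with preconditions of modal depth one [1]. The main positive results concern *propositional* actions. For these the problem is decidable [19, 3], and it is in PSPACE for pointed tasks without postconditions [11].

Burigana, Felli, Montali and Troquard [9] proposed to restrict the logic instead of the actions. They extend S5ₙ with one of the following axioms, where the agents in the last line are distinct and π is any permutation:

$$
\begin{array}{ll}
\mathbf{C} & \Box_i\Box_j\varphi\to\Box_j\Box_i\varphi\\
\mathbf{C}^b & (\Box_i\Box_j)^b\varphi\to(\Box_j\Box_i)^b\varphi\\
\mathbf{wC}_\ell & \Box_{i_1}\cdots\Box_{i_\ell}\varphi\to\Box_{i_{\pi(1)}}\cdots\Box_{i_{\pi(\ell)}}\varphi
\end{array}
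$$

Product update can break these axioms, so plans that do so are rejected. The authors state that plan existence is then decidable for **C**, for **wC**$_\ell$, and for **C**$^b$ with two agents. They regard preservation of the axioms as a separate issue from decidability, and they ask for further axioms that give decidable fragments.

We show that, for propositional actions and axioms of this kind, the two issues coincide. Throughout, goals contain no common knowledge. As in [9], states are taken up to bisimulation, so the test applied to a state is whether all instances of the axioms are true in it. Our contribution has three parts.

First, we isolate a class of logics that we call *rich*. It contains every extension of S5ₙ by conjunctive interaction axioms, and thus every generalization of commutativity of the form $\Box_{i_1}\cdots\Box_{i_k}\varphi\to\Box_{j_1}\cdots\Box_{j_m}\varphi$.

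Second, we prove a dichotomy. Propositional planning in a rich logic is decidable exactly when product update preserves the logic. This happens exactly when the logic is axiomatized by formulae $\Box_j\varphi\to\Box_i\varphi$ and $\varphi\to\Box_i\varphi$. In every other rich logic, two fixed actions with atomic preconditions and no postconditions give undecidability. One of them is a public announcement.

Third, we apply the dichotomy to commutativity. For n ≥ 2, adding to S5ₙ any new consequences of **C**, whatever their syntactic form, makes planning with those two actions undecidable. Theorems 3, 4 and 6 of [9] therefore fail, and they fail on a fragment that was decidable before the axioms were added.

Section 2 recalls DEL. Section 3 introduces rich logics, and Section 4 proves the dichotomy. Section 5 treats commutativity and the limits of the result, and Section 6 discusses related work. Proofs not given in the text are in the Appendix.

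## 2 Dynamic Epistemic Logic

### 2.1 Epistemic Models and Logics

Formulae are built from atoms by Boolean connectives and $\Box_1,\dots,\Box_n$. A *frame* is a nonempty set with equivalence relations $R_1,\dots,R_n$. It is finite unless we say otherwise. We add an auxiliary index 0, with $R_0$ the identity and $\Box_0\varphi=\varphi$. A *model* is a frame with a valuation of finitely many atoms, all other atoms being false. A *state* is a model with a nonempty set of designated worlds. It satisfies a formula if all its designated worlds do.

A *logic* $L$ is a consistent normal extension of S5ₙ, and so is closed under substitution. An *$L$-frame* validates $L$. An *$L$-model* makes every theorem of $L$ true at every world, and an *$L$-state* satisfies every theorem of $L$. Every set of worlds of a bisimulation-minimal state is definable. Hence a state is an $L$-state iff its bisimulation contraction is based on an $L$-frame.

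Products of frames are taken componentwise. In a product of models, the factors use disjoint sets of atoms. A *bounded morphism* $h$ maps the $R_i$-class of each $w$ onto the $R_i$-class of $h(w)$. Between models it must also preserve atoms. We use the following standard facts [7].

* **(F1)** Bounded morphisms of models preserve truth. Surjective bounded morphisms of frames preserve validity.
* **(F2)** In a finite model, every set closed under bisimilarity is definable.
* **(F3)** Let $h$ be a bounded morphism from the frame of $N'$ to the frame of $N$. Suppose the preimage of the extension of each atom of $N$ is definable in $N'$. If a theorem of $L$ fails at $h(w)$, then a theorem of $L$ fails at $w$.

Fact (F3) follows from (F1) by substituting the defining formulae for the atoms.

### 2.2 Actions and the Plan Existence Problem

An *action* $\alpha$ is a frame of events with a nonempty designated subset. Each event $e$ has a precondition $pre(e)$ and postconditions $post(e)(p)$. The action is an *$L$-action* if its frame is an $L$-frame, and *propositional* if these formulae contain no modalities. A *public announcement* has one event and no postconditions. States and actions with one designated element are *pointed*.

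The worlds of the update $s\otimes\alpha$ are the pairs $(w,e)$ with $w\models pre(e)$. Relations and designation are componentwise, and $p$ holds at $(w,e)$ iff $w\models post(e)(p)$. If there are no postconditions, $(w,e)$ has the valuation of $w$. The action is *applicable* if each designated world satisfies the precondition of some designated event.

**Definition 1** (following [9]). An *$L$-planning task* consists of an $L$-state, a finite set of $L$-actions and a goal formula. A *solution* is a sequence of successively applicable actions that visits only $L$-states and ends in a state satisfying the goal. The logic $L$ is *preserved* if updating an $L$-state with an applicable $L$-action always gives an $L$-state.

**Theorem 1** ([19, 3, 8]). *Plan existence is decidable for S5ₙ-planning tasks with propositional actions.*

Appendix A checks that the known proof allows several designated worlds and events.

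## 3 Interaction Axioms and Rich Logics

Every logic orders the agents by how much they know.

**Definition 2.** For $i,j\in\{0,\dots,n\}$, write $i\preceq j$ if $\Box_jp\to\Box_ip$ belongs to $L$. A frame is *ordered* if $R_i\subseteq R_j$ whenever $i\preceq j$. The logic $L$ is *hierarchical* if these implications axiomatize it over S5ₙ.

The relation $\preceq$ is a preorder with least element 0, and every $L$-frame is ordered. The logic S5ₙ itself is hierarchical.

**Definition 3.** A *cube* for $L$ is a frame $X_0\times\dots\times X_n$ in which $xR_iy$ iff $x_j=y_j$ for all $j\succeq i$. The logic $L$ is *rich* if all its cubes are $L$-frames.

Cubes adapt the hypercubes of [15] to the preorder. Agent $j$ holds an arbitrary piece of information $x_j$, which only the agents at least as well informed as $j$ can see. A product of cubes is a cube.

**Definition 4.** A *conjunctive interaction axiom* is an implication $\sigma\to\tau$ between formulae built from atoms, $\wedge$ and $\Diamond_1,\dots,\Diamond_n$, such that no atom occurs twice in $\sigma$ and every atom of $\tau$ occurs in $\sigma$.

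These axioms form a subclass of the strictly positive implications of [14]. By contraposition, they include all implications between two sequences of boxes.

**Lemma 1.** *Every extension of S5ₙ by conjunctive interaction axioms is rich.*

Call a model $N$ *robust* if $N\times Z$ is an $L$-model for every model $Z$ on a cube. Write $N[q:=U]$ for $N$ with a fresh atom $q$ true exactly on $U$. The next lemma says that a rich, non-hierarchical logic can always be violated by revealing a single fact.

**Lemma 2.** *Let $L$ be rich and not hierarchical. There are $\preceq$-incomparable agents $a,b$, a robust model $N$ on an ordered frame $F$, and a union $U$ of $R_a$-classes, such that $N[q:=U]$ is not an $L$-model.*

**Example 1.** Let $L$ be C-S5₂, that is, S5₂ with **C**. Let $F$ be the three-world path $u\,R_1\,v\,R_2\,w$, and let $N$ have no atoms. Then $N$ is bisimilar to a single world, so it is robust. Take $a=1$, $b=2$ and $U=\{w\}$. In $N[q:=U]$, the world $u$ satisfies $\Diamond_1\Diamond_2q$ but not $\Diamond_2\Diamond_1q$.

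## 4 Epistemic Planning in Rich Logics

We build states in which the set $U$ of Lemma 2 is definable as long as a counter machine can exhaust a supply of $k$ tokens. One action adds a token. The other achieves the goal, but it violates the logic while $U$ is definable. There are three steps:

1. We express exhaustion of the supply by Horn clauses.
2. We turn derivability into non-bisimilarity in a product of graphs.
3. We turn the graphs into a planning task.

### 4.1 Machines and Tokens

A *two-counter machine* $M$ is a list of instructions $I_0,I_1,\dots$ ending with halt. The other instructions are inc$(i)$, jump$(j)$ and jzdec$(i,j)$, with $i\in\{0,1\}$. The last of these jumps to $j$ if counter $i$ is zero, and otherwise decrements it and continues. The run starts at $I_0$ with both counters zero.

Let $B(M)\in\mathbb N\cup\{\infty\}$ be the supremum of the sum of the counters along the run. Halting is undecidable [17], and hence so is the question whether $B(M)<\infty$. Indeed, an unbounded run does not halt, and a bounded run can be simulated until it halts or repeats a configuration.

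A token occupies a place in $T=\{o,c_0,c_1,m,d\}$: it is in the pool, in one of the counters, marked, or discarded. Maps $T\to T$ act on tuples coordinatewise. The map $[x\mapsto y]$ sends $x$ to $y$ and fixes the other places. The *reset* $\rho$ sends $m$ and $d$ to $d$, and the other places to $o$.

Fix $k\ge0$. We use a predicate $P_q$ for each instruction $I_q$, and a predicate $\mathit{Few}$. The axioms are the facts $\mathit{Few}(t)$ where $t\in T^k$ contains at most one $m$. The clauses are as follows, for all $t\in T^k$.

| Clause | Instruction $I_q$ | Conclusion | Premises |
|---|---|---|---|
| full | any | $P_q([o\mapsto d]t)$ | $\mathit{Few}(t)$ |
| inc | inc$(i)$ | $P_q([m\mapsto o]t)$ | $\mathit{Few}(t),\ P_0(\rho t),\ P_{q+1}([m\mapsto c_i]t)$ |
| dec | jzdec$(i,j)$ | $P_q([m\mapsto c_i]t)$ | $\mathit{Few}(t),\ P_0(\rho t),\ P_{q+1}([m\mapsto o]t)$ |
| zero | jzdec$(i,j)$ | $P_q([c_i\mapsto o]t)$ | $P_j([c_i\mapsto o]t)$ |
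| jump | jump$(j)$ | $P_q(t)$ | $P_j(t)$ |

**Lemma 3.** *$P_0(o^k)$ is derivable iff $k\le B(M)$.*

The premise $\mathit{Few}(t)$ prevents two tokens from moving at once. The premise $P_0(\rho t)$ discards the marked token and restarts the machine. If no token is marked, this is the original problem again, so a shortest derivation must move exactly one token.

### 4.2 From Derivations to Bisimilarity

A *graph* is a finite directed graph with labelled edges. In a product of graphs, a $\lambda$-edge is a tuple of $\lambda$-edges. The empty product is one vertex with a loop for every label. A *zigzag* on a graph is a relation that is a bisimulation for each labelled edge relation and for its converse.

In a graph with vertex set $V\times\{0,1\}$, the *twin* $\bar x$ of a vertex $x$ is obtained by flipping its bit. This notion carries over to products with other graphs.

**Lemma 4.** *There are a fixed graph $\hat H$ and an algorithm that builds from $M$ a graph $\hat G$, over the same labels and with a vertex set $V\times\{0,1\}$, such that the following hold for $K_k=\hat G\times\hat H^k$.*

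1. *In both graphs, the label* all *joins every ordered pair of vertices, and the* id*-edges are exactly the loops. The* probe*-edges of $\hat H$ are exactly the loops. Those of $\hat G$ lead from each vertex to itself and to its twin.*
2. *If $k\le B(M)$, no zigzag on $K_k$ with its* probe*-edges removed relates any vertex to its twin.*
3. *If $k>B(M)$, some zigzag equivalence on $K_k$ relates every vertex to its twin.*

### 4.3 The Planning Task

Let $L$ be rich and not hierarchical. Fix $a,b,N,F,U$ as in Lemma 2, and a world $w_0$ at which a theorem of $L$ fails in $N[q:=U]$. Since $F$ is ordered, the map $w\mapsto([w]_{R_0},\dots,[w]_{R_n})$ identifies $F$ with a subframe of a cube $A$.

Let $K$ be a graph in which *all* joins every pair. The worlds of the model $\mathrm{Mod}(K)$ are the edges $(\lambda,x,y)$ of $K$, and the atom $p_\lambda$ is true on the $\lambda$-edges. Two worlds are $R_i$-related if agent $i$ makes the same observation in both. The agent observes:

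* the whole edge, if $i\preceq a$ and $i\preceq b$;
* only the source $x$, if $i\preceq a$ and $i\not\preceq b$;
* only the target $y$, if $i\not\preceq a$ and $i\preceq b$;
* nothing, otherwise.

We have:

$$\mathrm{Mod}(K)\text{ is a bounded morphic image of a model on a cube.}\tag{1}$$

To see this, index the labels as $\lambda_r$, with $r$ in a cyclic group $D$. Take the cube with $X_a=X_b=V(K)\times D$ and all other factors singletons. Send $((x,r),(y,r'))$ to $(\lambda_{r+r'},x,y)$ if this is an edge, and to $(\mathit{all},x,y)$ otherwise. This map is surjective and sends classes onto classes for each of the four kinds of agent. Pulling back the valuation gives (1).

The task $\mathcal T_M$ has the following components.

* **Initial state $s$.** Its frame is the product of $A$ and the frame of $\mathrm{Mod}(\hat G)$. At $(w,e)$, the atoms $p_\lambda$ are read from $e$. The atoms of $N$ are read from $w$, and are false if $w\notin F$. A fresh atom $ok$ holds iff $w\in F$ and, in case $e$ is a *probe*-edge, $e$ joins distinct vertices exactly when $w\in U$. The designated world pairs $w_0$ with an *all*-edge.
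* **Action $\alpha$.** Its frame is that of $\mathrm{Mod}(\hat H)$. Each $\lambda$-edge has precondition $p_\lambda$, and one *all*-edge is designated. There are no postconditions.
* **Action $\beta$.** This is the public announcement of $ok$.
* **Goal.** The goal is $\Box_a\,ok$.

Updating with $\alpha$ pairs edges that have the same label. So $s\otimes\alpha^k$ has the same description as $s$, with $K_k$ in place of $\hat G$. Both actions are applicable in it. By (1), richness and (F1), both actions are $L$-actions and every $s\otimes\alpha^k$ is an $L$-state.

**Lemma 5.** *$s\otimes\alpha^k\otimes\beta$ is an $L$-state iff $k>B(M)$.*

**Theorem 2.** *Let $L$ be rich and not hierarchical. There are a finite set of atoms, a goal of modal depth one, and two pointed $L$-actions, such that it is undecidable whether the task given by a pointed initial $L$-state has a solution. Both actions have atomic preconditions and no postconditions, and one is a public announcement.*

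*Proof.* Only the initial state of $\mathcal T_M$ depends on $M$. In $s\otimes\alpha^k$, agent $a$ considers possible the two worlds $(w_0,(\mathit{probe},x,x))$ and $(w_0,(\mathit{probe},x,\bar x))$, where $x$ is the source of the designated edge. One of them falsifies $ok$, so the goal is false. After $\beta$ the goal is true.

Hence every solution begins with $\alpha^k\beta$ for some $k$. By Lemma 5, this sequence visits only $L$-states iff $k>B(M)$, and in that case it is a solution. So $\mathcal T_M$ is solvable iff $B(M)<\infty$. ∎

**Theorem 3.** *Let $L$ be a rich logic, for example an extension of S5ₙ by conjunctive interaction axioms. For goals without common knowledge, the following are equivalent.*

1. *$L$ is hierarchical.*
2. *$L$ is preserved.*
3. *Plan existence is decidable for $L$-planning tasks with propositional actions.*
4. *Plan existence is decidable for $L$-planning tasks with two actions, atomic preconditions and no postconditions.*

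*Proof.* (1⇒2) Update respects bisimilarity, so we may assume that the state is based on an $L$-frame. The frame of the update is then a subframe of a product of ordered frames. It is therefore ordered, and so it is an $L$-frame.

(2⇒3) The requirement to visit only $L$-states is automatically met, so Theorem 1 applies.

(3⇒4) is immediate, and (4⇒1) is Theorem 2. ∎

## 5 Commutativity and Its Generalizations

Write C-S5ₙ for S5ₙ with **C**.

**Corollary 1.** *Let $n\ge2$. The conclusion of Theorem 2 holds for every logic $L$ with $\mathrm{S5}_n\subsetneq L\subseteq\text{C-S5}_n$. In particular, it holds for the extensions of S5ₙ by $\mathbf C^b$, for $b\ge1$, and by $\mathbf{wC}_\ell$, for $1<\ell\le n$.*

*Proof.* Consider the frames $X_0\times\dots\times X_n$ in which agent $i$ observes only $x_i$. They validate **C**, since $R_i\circ R_j$ is universal for distinct agents. So they are $L$-frames. They show that $i\preceq j$ only if $i=0$ or $i=j$. Thus they are exactly the cubes for $L$, and $L$ is rich. If $L$ were hierarchical, it would equal S5ₙ.

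The axioms $\mathbf C^b$ and $\mathbf{wC}_\ell$ follow from **C**. To see that they are not in S5ₙ, take an instance whose two sides begin with different agents, and a path frame whose edges spell the consequent. From the first world, the boxes of the antecedent do not reach the last world. Making $\varphi$ false only there refutes the instance. ∎

Corollary 1 contradicts Theorems 3, 4 and 6 of [9], and strengthens its undecidability result, Theorem 5. The error lies in Lemma 3 of [9], which infers a bound on bisimulation depth from a bound on diameter. The following classical example shows that the inference fails. It is the reason why S5×S5 is not locally tabular (see [6]).

**Example 2.** On $\{1,\dots,m\}^2$, let agent 1 observe $x$ and agent 2 observe $y$, and let $p$ hold at $(x,y)$ iff $x\le y$. This is a C-S5₂-model of diameter at most two. The formula $\Box_1p$ defines $x\le1$. If $\varphi$ defines $x\le t$, then $\psi=\Box_2(p\to\varphi)$ defines $y\le t$, and $\Box_1(\neg p\to\psi)$ defines $x\le t+1$. So all $m^2$ worlds are pairwise non-bisimilar.

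The finitary characterization of common knowledge in [9, Theorem 2] is unaffected.

We now show that two actions are needed in Theorem 2, and that richness cannot be dropped from Theorem 3.

**Proposition 1.** *(a) For every finitely axiomatized logic, plan existence with one propositional action is decidable. (b) Some logic is not preserved and has a decidable plan existence problem.*

*Proof.* (a) Use Theorem 1 to decide whether some power of the action solves the task in S5ₙ. If so, find the least such power. It is a prefix of every solution, so it suffices to check whether it visits only $L$-states. This is done by testing the axioms on the frames of the contractions.

(b) Let $\Diamond^*\varphi=\bigvee_{i,j}\Diamond_i\Diamond_j\varphi$. Add to S5ₙ the axiom
$$\neg\big(\Diamond^*(p\wedge q)\wedge\Diamond^*(p\wedge\neg q)\wedge\Diamond^*\neg p\big).$$
Its frames are those whose connected components have at most two worlds. Over finitely many atoms there are finitely many $L$-states up to bisimilarity, so exhaustive search terminates.

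Now take two worlds that differ on $p$, and two events with precondition $\top$ that assign different values to $q$, with all relations universal. The update has four connected, pairwise non-bisimilar worlds. So the logic is not preserved. ∎

## 6 Related Works

One line of research bounds the modal depth of actions; see the survey [8]. Achilleos [1] recently settled its last case, proving undecidability for preconditions of depth one without postconditions. Over S5ₙ that depth cannot be lowered, by Theorem 1. Theorem 2 reaches depth zero in every rich logic that is not hierarchical.

A second line varies the logic. Aucher and Bolander [2] treat the standard logics without interaction axioms. Burigana et al. [9] introduced the problem studied here. Earlier, Balbiani et al. [4] studied announcements that are executable only if the result stays in the intended frame class, with a view to axiomatization. Table 1 summarizes the position.

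| Logic ($n\ge2$) | Propositional, no postconditions | Propositional |
|---|---|---|
| S5ₙ | in PSPACE for pointed tasks [11] | decidable [19, 3] |
| hierarchical | decidable | decidable |
| rich, not hierarchical | **undecidable** | **undecidable** |
| S5ₙ with **C**, **C**$^b$ or **wC**$_\ell$ | **undecidable** | **undecidable** |

*Table 1: Plan existence for goals without common knowledge. Our lower bounds are in bold.*

The proof borrows several ideas. The implication 1⇒2 of Theorem 3 is an instance of the familiar fact that product update preserves universal Horn conditions. Iterated updates were studied by Sadzik [18], and viewing a synchronous power as a population of tokens follows [5]. Restarting a machine with a smaller supply is inspired by Mayr's arguments for lossy counter machines [16]. The parity gadgets in Appendix C come from Cai, Fürer and Immerman [10], and their use to pass information in one direction only is in the spirit of Grohe's switches [12].

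## 7 Conclusions

For rich logics, propositional planning is decidable only when the semantic approach never rejects an action. If some update can violate the logic, then the test for violations is strong enough to simulate counter machines. For n ≥ 2, no weakening of commutativity avoids this, short of returning to S5ₙ.

The lower bound relies on testing the truth of the axioms, which is invariant under bisimulation. If one instead tests a first-order condition on the uncontracted frames, propositional planning remains decidable (Appendix A), but bisimilar initial states may then admit different plans. We leave open the classification of logics that are not rich, and of policies that repair a state instead of rejecting it.

## Appendix

### A Dynamic Epistemic Logic

**Proof of Theorem 1.** We follow the automata-based argument of [3, 8]. Take the event sets of the actions to be disjoint. A world of an iterated update is a word $we_1\cdots e_m$, called a history. Since the actions are propositional, a finite automaton can track valuations and recognize the histories. Synchronous automata also recognize the relations $R_i$, the atoms, designation, the prefix relation, and the relation "arises from the same action sequence". Histories thus form an automatic structure, and first-order sentences can be decided from such a presentation [13].

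A solution exists iff there is a designated history $h$ with two properties.

* Every designated history with the action sequence of $h$ satisfies the goal.
* For each prefix $h'e$ of $h$, every designated history with the action sequence of $h'$ extends to a designated history with the action sequence of $h'e$.

This is a first-order statement. ∎

A first-order condition on the uncontracted frame after each prefix can be added to the same statement. This gives the remark in Section 7.

### B Interaction Axioms and Rich Logics

**Proof of Lemma 1.** Frames may be infinite in this proof. The axioms are Sahlqvist formulae, so $L$ is complete for its frames [7].

The antecedent of an axiom $\sigma\to\tau$ describes a finite tree whose edges are labelled by agents, with each atom $p$ placed at one node $t_p$. By monotonicity, a frame validates the axiom iff the following holds: for every homomorphism $h$ from the tree into the frame, $\tau$ is true at $h(\mathrm{root})$ under the valuation $p\mapsto\{h(t_p)\}$. This condition is preserved by products, since the witnesses for $\tau$ can be chosen coordinatewise.

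A cube is a product of frames $X^{(k)}$, for $0\le k\le n$, where $R_i$ is the identity for $i\preceq k$ and is universal otherwise. So it suffices to consider a homomorphism $h$ from the tree into some $X^{(k)}$.

For each $l\not\preceq k$, completeness gives an $L$-frame $F_l$ with worlds $u_l,v_l$ that are related by $R_l$ but not by $R_k$. Let $Y$ be the product that has one factor $F_l$ for each tree edge with a label $l\not\preceq k$. Then $Y$ is an $L$-frame. Map a node $t$ to the point $g(t)$ whose coordinate at such an edge is $u_l$ if $t$ lies on the root's side of the edge, and $v_l$ otherwise. By reflexivity, $g$ is a homomorphism.

If $g(t)\,R_k\,g(t')$, then all labels on the path from $t$ to $t'$ are $\preceq k$, and so $h(t)=h(t')$. Hence $h=r\circ g$ for some map $r:Y\to X^{(k)}$ that is constant on $R_k$-classes. Since $Y$ is ordered, $r$ is a homomorphism. The formula $\tau$ holds at $g(\mathrm{root})$ under $p\mapsto\{g(t_p)\}$, and $r$ maps its witnesses to witnesses at $h(\mathrm{root})$. ∎

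**Proof of Lemma 2.** *Step 1: some finite ordered frame is not an $L$-frame.* Let $L_0$ be S5ₙ with the implications of Definition 2, and choose $\theta\in L\setminus L_0$. By Sahlqvist completeness, $\theta$ fails in a possibly infinite ordered model. Identify worlds that agree on all subformulae of $\theta$. Relate two classes by $R_i$ if they agree on all subformulae of the form $\Box_j\psi$ with $j\succeq i$, recalling that $\Box_0\psi=\psi$. This is a filtration. Its frame $F'$ is finite, is ordered, and refutes $\theta$.

*Step 2: a model that is not robust.* Let $I$ be the set of indices that are incomparable with some index. On $F'$ put $E=\bigcap_{i\in I}R_i$, which is universal if $I$ is empty. Let $N^*$ be the model on $F'$ with one atom for each $R_i$-class, for each $i\in I$. We show that $N^*$ is not robust.

Call $j$ *high* if $i\preceq j$ for some $i\in I$, and *low* otherwise. A low index is comparable with every index and lies strictly below every high index. The index 0 is low. Choose representatives $0=j_0\prec\dots\prec j_m$ of the low indices. For high $j$ we then have
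$$R_{j_0}\subseteq\dots\subseteq R_{j_m}\subseteq E\subseteq R_j .$$

Let $Z$ be the cube with $X_{j_t}=F'$ for $0\le t\le m$ and all other factors singletons. Give $Z$ one atom for each of its points $z=(z_0,\dots,z_m)$. For each $t$ and each nonempty union $C$ of $R_{j_t}$-classes, fix a surjection from $X_{j_t}$ onto the set of $R_{j_t}$-classes inside $C$.

Given $(w,z)$, let $C_{m+1}$ be the $E$-class of $w$. For $t=m,\dots,0$, let $C_t$ be the $R_{j_t}$-class inside $C_{t+1}$ selected by $z_t$. Then $C_0$ is a singleton $\{\pi(w,z)\}$, and $\pi$ is surjective.

An agent equivalent to $j_t$ can vary $z_0,\dots,z_{t-1}$ freely, and cannot change $C_t$. So $\pi$ maps that agent's class onto $C_t$. A high agent $j$ can vary all of $z$. So $\pi$ maps that agent's class onto the union of the $E$-classes inside $[w]_{R_j}$, which is $[\pi(w,z)]_{R_j}$. Thus $\pi$ is a bounded morphism onto $F'$.

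The value $\pi(w,z)$ depends only on the valuation of $(w,z)$ in $N^*\times Z$. By (F3), $N^*\times Z$ is not an $L$-model.

*Step 3: one critical atom.* The model on $F'$ without atoms is robust, since its product with any model on a cube maps onto that model by a bounded morphism. Add the atoms of $N^*$ one at a time. At some point we have a robust model $N'$, an $R_a$-class $U'$ with $a\in I$, and a model $Z'$ on a cube, such that $N'[q:=U']\times Z'$ is not an $L$-model.

Put $N=N'\times Z'$ and $U=U'\times Z'$, and choose $b$ incomparable with $a$. The frame of $N$ is ordered, and $U$ is a union of $R_a$-classes. The model $N$ is robust because products of cubes are cubes. ∎

### C Epistemic Planning in Rich Logics

#### C.1 Proof of Lemma 3

Say that $P_q(t)$ *codes* the configuration $(q,n_0,n_1)$ *with supply* $\ell$ if $t$ contains no $m$, has $n_i$ entries $c_i$, and has $\ell$ entries different from $d$.

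Suppose $k\le B(M)$. We show by induction on $\ell\le k$ that all codes of the initial configuration with supply $\ell$ are derivable. The counter sum changes by at most one in each step, so there is a first time $h$ at which it equals $\ell$. Going backwards from time $h$, we show that every code with supply $\ell$ of the current configuration is derivable.

At time $h$ the tuple contains neither $o$ nor $m$, so (full) applies. At an earlier time the instruction is not halt, and the pool is nonempty. Jumps and successful zero tests are handled by (jump) and (zero). For an increment, mark one pool token. For a decrement, mark one token of the relevant counter. For the resulting tuple $t$, all three premises are derivable:

* $\mathit{Few}(t)$ is an axiom.
* $P_0(\rho t)$ codes the initial configuration with supply $\ell-1$.
* The third premise codes the next configuration with supply $\ell$.

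Conversely, suppose $k>B(M)$ and $P_0(o^k)$ is derivable. Among the derivable codes with supply $k$ of configurations on the run, choose one with a derivation of least height. Its tuple contains $o$, so the last clause is not (full). If the last clause is (zero) or (jump), its premise codes the next configuration with supply $k$.

If it is (inc) or (dec), the tuple $t$ contains no $d$ and at most one $m$. If $t$ has one $m$, the third premise codes the next configuration with supply $k$. If it has none, the second premise is $P_0(o^k)$. Every case contradicts minimality. ∎

#### C.2 Proof of Lemma 4

We first build graphs $G$ and $H$ without twins.

**The token graph $H$.** Its vertices are $T\cup\{m_0,m_1\}$. Its labels and edges are as follows, where $\delta\in\{0,1\}$.

* For $0\le j\le6$ and $f:T\to T$, the *port* label $(j,f)$ has the edges $x\to f(x)$ for $x\in T$.
* The label $\mathit{split}_\delta$ has the edges $m\to m_0$ and $m\to m_1$, and loops on $T\setminus\{m\}$.
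* The label $\mathit{test}_\delta$ has a loop at every vertex except $m_\delta$.
* The label *next* joins every ordered pair.

**The control graph $G$.** Its vertices are divided into *blocks* of three kinds.

* Each predicate $Q$, including $\mathit{Few}$, has a block $\{(Q,0),(Q,1)\}$.
* For each clause scheme $\gamma$ of $M$, list every premise **twice**. The scheme then has a conclusion $Q_0(f_0t)$ and premises $Q_1(f_1t),\dots,Q_r(f_rt)$, with $r\in\{2,6\}$. Its block consists of the pairs $(\gamma,v)$ where $v=(v_0,\dots,v_r)$ is a bit vector with even sum. For each $0\le j\le r$ there is an edge $(\gamma,v)\to(Q_j,v_j)$ labelled $(j,f_j)$.
* Each $\delta$ has a block $\{\mathit{open}_\delta,\mathit{shut}_\delta\}$. There are $\mathit{split}_\delta$-edges from both $(\mathit{Few},0)$ and $(\mathit{Few},1)$ to $\mathit{open}_\delta$, and from $(\mathit{Few},\delta)$ to $\mathit{shut}_\delta$. The vertex $\mathit{open}_\delta$ has a $\mathit{test}_0$-loop and a $\mathit{test}_1$-loop.

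Finally, order the blocks, and add *next*-edges from every vertex of each block to every vertex of the following block.

**Lemma C.1.** *The following hold in $G\times H^k$.*

*(a) If $Q(t)$ is derivable, then a zigzag can relate $(Q,\varepsilon,t)$ only to vertices whose $G$-component is $(Q,\varepsilon)$.*

*(b) There is a zigzag equivalence in which $\{(Q,0,t),(Q,1,t)\}$ is a class whenever $t\in T^k$ and $Q(t)$ is not derivable.*

*Proof.* Call a vertex *stuck* if it has no outgoing test edge. Every vertex $(\mathit{shut}_\delta,t')$ is stuck. A vertex $(\mathit{open}_\delta,t')$ is stuck iff $t'$ contains both $m_0$ and $m_1$. So, for $t\in T^k$:

$$(\mathit{Few},\varepsilon,t)\text{ has a stuck }\mathit{split}_\delta\text{-successor}\iff\delta=\varepsilon\text{ or }t\text{ contains }m\text{ at least twice.}\tag{2}$$

For $t\notin T^k$, the vertex has no split successors.

(a) Let $\approx$ be the largest zigzag. It preserves blocks, because the length of the longest outgoing *next*-path determines the block. We use induction on the derivation.

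Suppose $\mathit{Few}(t)$ is an axiom. Then $(\mathit{Few},\varepsilon,t)$ has a stuck $\mathit{split}_\varepsilon$-successor and no stuck $\mathit{split}_{1-\varepsilon}$-successor. By (2) and the sentence following it, no vertex $(\mathit{Few},1-\varepsilon,t')$ has both properties.

Suppose $Q_0(f_0t)$ is derived by $\gamma$, and $(Q_0,\varepsilon,f_0t)\approx(Q_0,\varepsilon',t')$. Choose $v$ with $v_0=\varepsilon$. The incoming port-0 edge from $(\gamma,v,t)$ must be matched. This gives $(\gamma,v,t)\approx(\gamma,v',t'')$ with $v'_0=\varepsilon'$. Following port $j\ge1$ and applying the induction hypothesis gives $v_j=v'_j$. By parity, $\varepsilon=\varepsilon'$.

(b) Define an equivalence $\equiv$ by the following three rules, with $t\in T^k$. All other classes are singletons.

1. $(Q,0,t)\equiv(Q,1,t)$ if $Q(t)$ is not derivable.
2. $(\gamma,v,t)\equiv(\gamma,v',t)$ if $v_j=v'_j$ for every $j\ge0$ such that $Q_j(f_jt)$ is derivable.
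3. For each $\delta$ and each $t$ containing $m$ at least twice, the stuck $\mathit{split}_\delta$-successors of $(\mathit{Few},\delta,t)$ form a class.

The classes in rule 3 are disjoint, since a successor determines $\delta$ and $t$. We check each kind of edge.

*Next edges.* Equivalent vertices lie in the same block, so they have the same *next*-neighbours.

*Test edges.* These are loops at vertices whose classes are singletons.

*Port edges, forwards.* For $t\in T^k$, a vertex $(\gamma,v,t)$ has exactly one edge for each port of $\gamma$. By rules 1 and 2, equivalent sources have equivalent targets.

*Port edges, backwards.* Consider the port-$j$ edge from $(\gamma,v,t)$, where $Q_j(f_jt)$ is not derivable. We need an equivalent source in which bit $j$ is flipped. There is an index $j'\ne j$ such that $Q_{j'}(f_{j'}t)$ is also not derivable. For $j\ge1$, take the second copy of the premise. For $j=0$, some premise must be underivable, because the conclusion is. Flipping bits $j$ and $j'$ gives the required source.

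*Split edges.* Only tuples $t$ containing $m$ at least twice give nontrivial classes. The open successors are common to $(\mathit{Few},0,t)$ and $(\mathit{Few},1,t)$, and every shut successor is equivalent to a stuck open one. Backwards, each member of a class from rule 3 has $(\mathit{Few},\delta,t)$ as a $\mathit{split}_\delta$-predecessor. All its incoming split edges have this label and come from the class of that vertex. ∎

**Adding twins.** The vertices of $\hat G$ are the pairs $(g,\varepsilon)$, with $g$ a vertex of $G$ and $\varepsilon$ a bit. For the labels above, put $(g,\varepsilon)\to(g',\varepsilon')$ iff $g\to g'$. The graph $\hat H$ extends $H$ and has the same vertices. Add *all*, *id* and *probe* to both graphs as in item 1 of Lemma 4.

Add one more label, *start*. In $\hat G$ it has the edges $(g,\varepsilon)\to((P_0,\varepsilon),\varepsilon')$ for all $g,\varepsilon,\varepsilon'$. In $\hat H$ it has the edges $x\to o$ for all $x$. Neither $\hat H$ nor the set of labels depends on $M$.

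Write the vertices of $K_k$ as $(x,\varepsilon)$, with $x$ a vertex of $G\times H^k$, and put $u_\varepsilon=(P_0,\varepsilon,o^k)$. The *start*-successors of $(x,\varepsilon)$ are exactly $(u_\varepsilon,0)$ and $(u_\varepsilon,1)$.

For item 2, suppose a zigzag relates a vertex to its twin. Following *start*, it relates a vertex over $u_0$ and a vertex over $u_1$. Forgetting the twin bits gives a zigzag on $G\times H^k$ that relates $u_0$ and $u_1$. By Lemmas C.1(a) and 3, $k>B(M)$.

For item 3, let $k>B(M)$. Lift the equivalence of Lemma C.1(b) to $K_k$ by ignoring the twin bits. The result is clearly a zigzag for the old labels and for *all*, *id* and *probe*. By Lemma 3, $\{u_0,u_1\}\times\{0,1\}$ is a single class. Every vertex has a *start*-successor, all *start*-edges end in this class, and each member of this class has a *start*-predecessor in every class. So the equivalence is a zigzag for *start* too. ∎

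#### C.3 Proof of Lemma 5

Let $N_k$ be the model of $s\otimes\alpha^k\otimes\beta$. The atom $ok$ is true everywhere in it, so we may replace it by $\top$ and ignore it. Then $N_k$ is the submodel of $N\times\mathrm{Mod}(K_k)$ with the following worlds:

* $(w,e)$, for every $w\in F$ and every edge $e$ that is not a probe;
* $(w,(\mathit{probe},x,\bar x))$, for $w\in U$;
* $(w,(\mathit{probe},x,x))$, for $w\in F\setminus U$.

**Case $k>B(M)$.** Let $K'$ be the quotient of $K_k$ by the equivalence of Lemma 4(3). Define $h:N_k\to N\times\mathrm{Mod}(K')$ by
$$h(w,(\lambda,x,y))=(w,(\lambda,[x],[y])).$$
This map preserves atoms and relations. Suppose $(w',e')$ is $R_i$-related to $h(w,(\lambda,x,y))$. We find a preimage of it in the $R_i$-class of $(w,(\lambda,x,y))$.

* Suppose $i$ observes the whole edge. Then $e'=(\lambda,[x],[y])$. Since $R_i\subseteq R_a$ in $F$, we have $w\in U$ iff $w'\in U$. So $(w',(\lambda,x,y))$ is a world of $N_k$, as required.
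* Suppose $i$ observes only the source. Then $e'$ starts at $[x]$, and by the zigzag property it lifts to an edge starting at $x$. If $e'$ is a probe, both probes starting at $x$ are lifts, because twins are equivalent. We choose the one that is allowed with $w'$.
* If $i$ observes only the target, the argument is symmetric.
* If $i$ observes nothing, choose any vertex in the source class of $e'$ and lift $e'$ as in the second case.

So $h$ is a bounded morphism. By (1), (F1) and the robustness of $N$, the product $N\times\mathrm{Mod}(K')$ is an $L$-model. By (F1), so is $N_k$.

**Case $k\le B(M)$.** The projection $N_k\to F$ is a bounded morphism of frames. Indeed, let $(w,(\lambda,x,y))$ be a world and let $wR_iw'$. If $i\preceq a$, then $(w',(\lambda,x,y))$ is an $R_i$-related world. Otherwise $i$ does not observe the label, and $(w',(\mathit{all},x,y))$ is one.

We show that the preimage of $U$ is closed under bisimilarity in $N_k$. Write $x\sim x'$ if $(w,(\mathit{id},x,x))$ and $(w',(\mathit{id},x',x'))$ are bisimilar for some $w,w'$. Agent $a$ observes exactly the source of an edge, and agent $b$ exactly its target. Moving along $R_a$ or $R_b$ to an *id*-edge therefore gives:

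$$\text{if }(w,(\lambda,x,y))\text{ and }(w',(\lambda',x',y'))\text{ are bisimilar, then }x\sim x'\text{ and }y\sim y'.\tag{3}$$

Suppose $x\sim x'$, and let $(\lambda,x,y)$ be an edge that is not a probe. The $R_a$-move from the *id*-edge at $x$ to this edge is matched by a move to some $(\lambda,x',y')$, and $y\sim y'$ by (3). Incoming edges are handled in the same way with $R_b$. So $\sim$ is a zigzag on $K_k$ without its probes. Let $\approx$ be the largest such zigzag, which is an equivalence.

Now suppose that $(w,(\lambda,x,y))$ and $(w',(\lambda',x',y'))$ are bisimilar, with $w\in U$ and $w'\notin U$. The $R_a$-move to $(w,(\mathit{probe},x,\bar x))$ must be matched. Since $U$ is a union of $R_a$-classes, the matching world is $(w'',(\mathit{probe},x',x'))$ for some $w''\notin U$. By (3), $x\approx x'$ and $\bar x\approx x'$. Hence $x\approx\bar x$, contradicting Lemma 4(2).

By (F2), the preimage of $U$ is definable in $N_k$. The atoms of $N$ define their own preimages. A theorem of $L$ fails at $w_0$ in $N[q:=U]$, and the designated world of $N_k$ projects to $w_0$. By (F3), $s\otimes\alpha^k\otimes\beta$ is not an $L$-state. ∎
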